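\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\GL}[2]{\operatorname{GL}({#1},{#2})}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Row reduction of sparse matrices in $O(m^{3/2})$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An invertible $n \times n$ matrix can be reduced to the identity with $O(n^2)$ row operations, and with $O(n^2/\log n)$ of them over a fixed finite field. Because of fill-in, Gaussian elimination may use quadratically many operations even if the matrix has only $O(n)$ non-zero entries.

We show that over any fixed field, every invertible $n \times n$ matrix with $m$ non-zero entries can be reduced with $O(\min\{m^{3/2},n^{4/3}m^{1/3}\})$ row operations, using no additional rows. Over a fixed finite field the operations can be found in expected polynomial time. As a consequence, every quantum LDPC stabiliser code of length $n$ has an encoding circuit with $O(n^{3/2})$ gates and no additional qubits.

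Over a fixed finite field, we also show that the underlying method is optimal up to a constant factor in a model which has spare rows and treats multiplication by the matrix as a black box. We do not prove a superlinear lower bound for sparse matrices themselves.
\end{abstract}

\maketitle

\section{Introduction}

Given an invertible $n \times n$ matrix $A$ over a field $\F$, write $\rho(A)$ for the least number of row operations which reduce $A$ to the identity. Here a row operation interchanges two rows, multiplies a row by a non-zero scalar, or adds a multiple of one row to another. Equivalently, $\rho(A)$ is the least number of elementary matrices whose product is $A$. Over $\F_2$ it is also, up to a factor of $3$, the size of the smallest CNOT circuit for $A$ without ancillas~\cite{PMH}.

The worst case is well understood. Gauss-Jordan elimination gives $\rho(A) = O(n^2)$, and this is the right order over the reals. Over the field of $q$ elements, Andr\'en, Hellstr\"om and Markstr\"om~\cite{AHM} improved the bound to $(1+o(1))n^2/\log_q n$, and Christofides~\cite{Chr} proved that almost all matrices need that many operations.

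These lower bounds hold because a typical matrix takes long to describe. They leave open what happens for sparse matrices, which are among the ones most often reduced. Sparse matrices are also a natural test of how much is lost by working with row operations instead of general straight line programs, since a matrix with $O(n)$ non-zero entries is computed by such a program in $O(n)$ steps.

Gaussian elimination gains little from sparsity in general, because zero entries fill in as it proceeds. Lipton, Rose and Tarjan~\cite{LRT} showed that fill-in can be kept low when the graph of the matrix has small separators. They also showed that, for a large constant $C$, almost all graphs with $Cn$ edges have quadratic fill-in in every elimination order. To our knowledge, the literature has no bound on $\rho(A)$ for general sparse matrices of smaller order than the worst-case bounds above. Our main result saves a power of $n$.

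\begin{theorem}\label{main}
For every field $\F$ there is a constant $C$ such that every $A \in \GL{n}{\F}$ with $m$ non-zero entries satisfies
\[ \rho(A) \leqslant C \min\left\{ m^{3/2},\; n^{4/3}m^{1/3} \right\}. \]
If $\F$ is a fixed finite field, then such a reduction can be found by a randomised algorithm in expected polynomial time.
\end{theorem}

So $O(n^{3/2})$ operations suffice when $m = O(n)$, and $o(n^2)$ suffice whenever $m = o(n^2)$. Nothing is assumed about the positions or the values of the entries. For instance, an invertible real matrix whose $m$ non-zero entries are algebraically independent needs at least $m$ operations. By the theorem, it needs order $n^2$ operations if and only if $m$ has order $n^2$.

One application is to encoding. Call a quantum stabiliser code \emph{$\Delta$-sparse} if it has a set of generators, each acting on at most $\Delta$ qubits, such that each qubit is acted on by at most $\Delta$ of them. For fixed $\Delta$ these are the quantum LDPC codes. The general construction of~\cite{AG} encodes them with $O(n^2/\log n)$ gates and makes no use of sparsity; see also~\cite[Section~7.1]{MMM}.

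\begin{corollary}\label{codes}
For fixed $\Delta$, every $\Delta$-sparse stabiliser code on $n$ qubits has an encoding circuit which acts only on these $n$ qubits and consists of $O(n^{3/2})$ one- and two-qubit Clifford gates. Here a gate may act on any pair of qubits.
\end{corollary}

We do not know whether the exponent $3/2$ is best possible for sparse matrices, and we know of no superlinear lower bound for them. (For explicit matrices over $\F_2$, the best lower bound that we know of is $4n-o(n)$~\cite{GY,Jor}.) We can however show that our method cannot be improved as long as it only uses the fact that $A$ is cheap to multiply by. Suppose that we have $\nu$ rows in total. We may perform a row operation at price $1$. At price $s$ we may replace $y$ by $y \pm Ax$, where $x$ and $y$ are any two disjoint lists of $n$ distinct rows. Let $\rho_{s,\nu}(A)$ be the least total price of reducing $A \oplus I_{\nu-n}$ to the identity.

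\begin{theorem}\label{blackbox}
Fix a prime power $q$, and let $n\log n \leqslant s \leqslant n^2/\log n$ and $\nu \geqslant 8n$. Then
\[ \rho_{s,\nu}(A) = O\big(n\sqrt{s/\log n}\,\big) \]
for every $A \in \GL{n}{q}$, while $\rho_{s,\nu}(A) = \Omega\big(n\sqrt{s/\log n}\,\big)$ for all but an $o(1)$ proportion of the matrices in $\GL{n}{q}$.
\end{theorem}

The closest earlier work is that of Eberly, Giesbrecht, Giorgi, Storjohann and Villard~\cite{EGGSV}. They factorise the inverse of a preconditioned sparse matrix into two block Krylov matrices and the inverse of a block Hankel matrix. When $m=O(n)$, this gives a straight line program of length $n^{3/2}(\log n)^{O(1)}$ for $A^{-1}$. By Bennett's method~\cite{Ben} one can then apply $A$ with about as many row operations, given a large supply of additional rows which start at zero. Both the exponent $3/2$ and the Krylov factorisation that we use come from~\cite{EGGSV}. Our contribution is to reach this exponent within the $n$ rows of the matrix itself, over every field and with no logarithmic factors.

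There are three obstacles to doing so. A Krylov iteration repeatedly replaces $x$ by $Ax$, which is the very map that we are trying to build. There is nowhere to store intermediate results. Finally, even if spare rows with arbitrary contents are provided, the standard way of combining programs for $A$ and $A^{-1}$ (Whitehead's lemma) produces $A \oplus A^{-1}$ rather than $A \oplus I$. To get around these, we iterate a different matrix $W$, obtained from a reversible variant of the Gauss-Seidel iteration. It is cheap to apply in place, and reducing $A$ is essentially the same as reducing $I-W$. In a Krylov basis, $I-W$ is close in rank to a simple block diagonal matrix. We never change to this basis. Instead we exchange one of its blocks at a time with a small set of rows, which are borrowed from the matrix and then restored.

In Section~2 we collect some ways of building block operations out of row operations. In Section~3 we reduce a matrix with the help of a few spare rows. We remove the spare rows and prove Theorem~\ref{main} in Section~4, and we prove Corollary~\ref{codes} and Theorem~\ref{blackbox} in Section~5.

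\section{Block operations}

From now on the field $\F$ is fixed, and implied constants depend only on $\F$. Logarithms are to base $2$. We put $\lambda(r) = \log(2r)$ if $\F$ is finite and $\lambda(r) = 1$ otherwise. By Gauss-Jordan elimination and by~\cite{AHM},
\begin{equation}\label{dense}
\rho(g) = O(r^2/\lambda(r)) \qquad \text{for every } g \in \GL{r}{\F}.
\end{equation}
An $r \times r$ permutation matrix needs at most $r$ operations, and an invertible triangular matrix needs at most one operation for each non-zero entry. The first lemma will let us ignore errors of small rank.

\begin{lemma}\label{lowrank}
Let $r$ be a positive integer. If $g \in \GL{N}{\F}$ and $\rank(g-I) \leqslant r$, then $\rho(g) = O(Nr/\lambda(r))$.
\end{lemma}

\begin{proof}
By~\eqref{dense} we may assume that $r \leqslant N$. Write $g = I + UV$, where $U$ has $r$ columns. Divide the rows after the first $r$ into at most $N/r$ groups of size at most $r$. Since $\rank U \leqslant r$, the rows of $U$ in any one group can be made zero by an invertible transformation of this group together with the first $r$ rows. So by~\eqref{dense} there is a matrix $G$, with $\rho(G) = O(Nr/\lambda(r))$, such that $GU$ vanishes outside its first $r$ rows. Then $GgG^{-1}$ agrees with $I$ outside its first $r$ rows. Hence it is a product of at most $N/r+1$ invertible matrices, each involving at most $2r$ coordinates, and we apply~\eqref{dense} again.
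\end{proof}

We now fix the total number $\nu$ of rows and let $\GL{\nu}{\F}$ act on column vectors. A \emph{cost} is a non-negative function $c$ on $\GL{\nu}{\F}$ such that
\[ c(g) \leqslant \rho(g), \qquad c(gg') \leqslant c(g)+c(g'), \qquad c(g^{-1}) = c(g) = c(\pi g \pi^{-1}) \]
for all $g,g'$ and all permutation matrices $\pi$. For Theorem~\ref{main} we only need $c = \rho$. Another cost will appear in the proof of Theorem~\ref{blackbox}.

A \emph{register} is an ordered set of coordinates. For $g \in \GL{p}{\F}$ with $p \leqslant \nu$, we write $c(g)$ for the cost of the operation $x \leftarrow gx$ on a register $x$ of size $p$. For any $p \times p'$ matrix $M$ with $p+p' \leqslant \nu$, we write $\tau(M)$ for the cost of the operation
\[ y \leftarrow y + Mx, \]
where $y$ and $x$ are disjoint registers of sizes $p$ and $p'$. These numbers do not depend on the choice of registers. In both cases the operation fixes all other coordinates. These may be used on the way, but their contents are arbitrary and have to be restored, as in catalytic computation~\cite{BCKLS}. Part (b) of the next lemma is the commutator construction of Ben-Or and Cleve~\cite{BC}.

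\begin{lemma}\label{rules}
The following hold whenever all their terms are defined.
\begin{itemize}
\item[(a)] We have $\tau(M \pm M') \leqslant \tau(M)+\tau(M')$, and $\tau(M)$ is at most the number of non-zero entries of $M$. Adjoining zero rows or columns to $M$ does not change $\tau(M)$.
\item[(b)] If $M$ is $p \times p'$, $M'$ is $p' \times p''$ and $p+p'+p'' \leqslant \nu$, then $\tau(MM') \leqslant 2\tau(M)+2\tau(M')$.
\item[(c)] If $W$ is invertible, then each of $\tau(\sum_{i=0}^{t-1} M_iW^i)$ and $\tau(\sum_{i=0}^{t-1} W^iM_i)$ is at most $2t\,c(W) + \sum_{i=0}^{t-1} \tau(M_i)$.
\item[(d)] If $U$ is $N \times p$, $V$ is $p \times N$, $VU = I_p$ and $g \in \GL{p}{\F}$, then
\[ c\big(I_N + U(g-I_p)V\big) \leqslant c(g) + 4\tau(U) + 2\tau(V). \]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), take a third register $z$ and perform
\[ y \leftarrow y - Mz, \quad z \leftarrow z + M'x, \quad y \leftarrow y + Mz, \quad z \leftarrow z - M'x. \]
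For the first sum in (c), perform $y \leftarrow y + M_ix$ followed by $x \leftarrow Wx$ for $i = 0,\ldots,t-1$, and then apply $W^{-t}$ to $x$. For the second, perform $y \leftarrow y+M_ix$ followed by $y \leftarrow W^{-1}y$ for $i = 0,\ldots,t-1$, and then apply $W^t$ to $y$.

For (d), take registers $x,y$ of sizes $N,p$ and write $x = x' + U\xi$, where $\xi = Vx$ and $Vx' = 0$. The three operations
\[ x \leftarrow x+Uy, \quad y \leftarrow y - Vx, \quad x \leftarrow x+Uy \]
fix $x'$ and send $(\xi,y)$ to $(y,-\xi)$. Now apply $g$ to the register $y$ and undo the three operations. Altogether $x'$ is fixed and $(\xi,y)$ is sent to $(g\xi,y)$, as required.
\end{proof}

We will use the following known fact: over $\F$, two polynomials of degree less than $h$ can be multiplied by a bilinear algorithm with $O(h)$ multiplications. For infinite fields this is evaluation and interpolation. For $\F_q$ it follows from the theorem that, for every $q$, multiplication in $\F_{q^j}$ has bilinear complexity $O(j)$ over $\F_q$~\cite{CC,Bal}, applied with $j=2h$.

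For a given block size $r$, let $Z_h$ be the $hr \times hr$ block shift. It has $I_r$ in the blocks immediately below the diagonal and zeros elsewhere. The next lemma is an in-place version of the displacement rank method of Kailath, Kung and Morf~\cite{KKM}. For other in-place versions of bilinear algorithms see~\cite{DG}.

\begin{lemma}\label{displacement}
Let $\delta$ be a positive integer and let $Y$ be an $hr \times hr$ matrix with $\rank(Z_hY - YZ_h) \leqslant \delta r$. If $\nu \geqslant 3hr$, then
\[ \tau(Y) = O\big(\delta (hr^2/\lambda(r) + h^2r)\big). \]
\end{lemma}

\begin{proof}
Consider first a block Toeplitz matrix $T = (T_{i-j})_{0 \leqslant i,j < h}$ with $r \times r$ blocks. A bilinear algorithm for multiplying polynomials of degree less than $2h$ provides scalars $\alpha_{li},\beta_{lj},\gamma_{ld}$, where $l$ takes $O(h)$ values, such that for $0 \leqslant i,j<h$ and $|d|<h$,
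\[ \sum_l \alpha_{li}\beta_{lj}\gamma_{ld} = \begin{cases} 1 & \text{if } i = j+d,\\ 0 & \text{otherwise.}\end{cases} \]
Regarding $\alpha_l$ and $\beta_l$ as column vectors, we obtain
\[ T = \sum_l (\alpha_l \otimes I_r) \Big( \sum_d \gamma_{ld}T_d \Big) (\beta_l^{\mathsf T} \otimes I_r). \]
In each term the outer factors have at most $hr$ non-zero entries, and the middle factor has $\tau = O(r^2/\lambda(r))$ by~\eqref{dense}. So Lemma~\ref{rules}(a),(b) gives $\tau(T) = O(hr^2/\lambda(r)+h^2r)$.

Now write $Z = Z_h$. The matrix
\[ Y - ZYZ^{\mathsf T} = Y(I-ZZ^{\mathsf T}) + (YZ-ZY)Z^{\mathsf T} \]
has rank at most $(\delta+1)r$. It therefore equals $\sum_{j=0}^{\delta} G_jH_j^{\mathsf T}$ for some $hr \times r$ matrices $G_j,H_j$. Since $Z^h = 0$, we have
\begin{align*}
Y &= \sum_{i=0}^{h-1} Z^i(Y - ZYZ^{\mathsf T})(Z^{\mathsf T})^i \\
&= \sum_{j=0}^{\delta} (G_j,ZG_j,\ldots,Z^{h-1}G_j)(H_j,ZH_j,\ldots,Z^{h-1}H_j)^{\mathsf T}.
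\end{align*}
Each term is a product of two block Toeplitz matrices, so the result follows from Lemma~\ref{rules}(a),(b).
\end{proof}

\section{Reduction with a few spare rows}

Let $n = kw$ and divide $A \in \GL{n}{\F}$ into $w \times w$ blocks $A_{ab}$, where $1 \leqslant a,b \leqslant k$. We cut each block row into two parts
\[ A_a^- = (A_{a1},\ldots,A_{a,a-1}), \qquad A_a^+ = (A_{aa},\ldots,A_{ak}). \]
The matrix $A_1^-$ is empty and has $\tau(A_1^-)=0$. In this section we prove the following.

\begin{proposition}\label{spare}
Let $w$ be a power of two, let $n=kw$ and $\nu \geqslant n+3w$, and let $c$ be a cost on $\GL{\nu}{\F}$. If $A \in \GL{n}{\F}$ satisfies $\sum_{a=1}^k (\tau(A_a^-)+\tau(A_a^+)) \leqslant s$, then
\[ c(A) = O\Big( kn\sqrt{s/\lambda(n) + kn}\, \Big). \]
\end{proposition}

Throughout the section we write
\[ \lambda = \lambda(n), \qquad N = n+w \leqslant 2n, \qquad \sigma = s + kn\lambda. \]
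For a square matrix $W$, let $\kappa(W)$ be the largest dimension of an eigenspace of $W$ over the algebraic closure $\overline{\F}$. This is also the number of non-constant invariant factors of $W$.

We begin by constructing the matrix that will be iterated. Preconditioners which make $\kappa$ small are a standard tool in black box linear algebra~\cite{Wie,CEKSTV}. Here we need one which also keeps the iteration cheap to run in both directions.

\begin{lemma}\label{iteration}
Under the assumptions of Proposition~\ref{spare} there is a matrix $W \in \GL{N}{\F}$ such that $I-W$ is invertible and
\[ c(W) = O(\sigma), \qquad c(A) \leqslant c(I-W) + O(\sigma), \qquad \kappa(W) = O(k\lambda). \]
\end{lemma}

\begin{proof}
We use $w \times w$ blocks indexed by $0,1,\ldots,k$, and corresponding registers $x_0,\ldots,x_k$. Let $E$ be the $w \times n$ matrix $(0,\ldots,0,I_w)$ and put
\[ \widetilde{A} = \begin{pmatrix} I_w & -E \\ 0 & A \end{pmatrix} = \begin{pmatrix} I_w & 0 \\ 0 & A \end{pmatrix}\begin{pmatrix} I_w & -E \\ 0 & I_n \end{pmatrix}. \]
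Thus $c(A) \leqslant c(\widetilde{A})+w$. Given $X_1,\ldots,X_k \in \GL{w}{\F}$, to be chosen below, define $P$ and $Q$ by $(Px)_0 = x_0$, $(Qx)_0 = x_k$ and, for $1 \leqslant a \leqslant k$,
\begin{align*}
(Px)_a &= x_{a-1} + X_ax_a + \sum_{b=1}^{a-1} A_{ab}x_b, \\
(Qx)_a &= x_{a-1} + X_ax_a - \sum_{b=a}^{k} A_{ab}x_b.
\end{align*}
Then $P - Q = \widetilde{A}$. We can apply $P$ in place by overwriting $x_a$ with $(Px)_a$ for $a = k,\ldots,1$. We can apply $Q$ in place by overwriting $x_{a-1}$ with $(Qx)_a$ for $a = 1,\ldots,k$ and then permuting the registers cyclically. All these steps are invertible. Since $\tau(X_a) \leqslant 2\rho(X_a)+w$, we get
\[ c(P)+c(Q) = O\Big(s+n+\sum_{a=1}^k\rho(X_a)\Big). \]
Put $W = P^{-1}Q$, so that $\widetilde{A} = P(I-W)$. It remains to choose the $X_a$ so that $\rho(X_a) = O(N\lambda)$ and $\kappa(W) = O(k\lambda)$.

For $\mu \in \overline{\F}$, let $M_a(\mu)$ be the submatrix of $P - \mu\widetilde{A}$ formed by the block rows and columns $0,\ldots,a$, and let $d_a(\mu)$ be its nullity. This matrix does not depend on $X_{a+1},\ldots,X_k$. Since $M_a(0)$ is invertible, $\det M_a$ is a non-zero polynomial of degree at most $N$. It vanishes to order at least $d_a(\mu)$ at $\mu$, so
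\begin{equation}\label{nullities}
\sum_{\mu} d_a(\mu) \leqslant N.
\end{equation}
An eigenvalue $z$ of $W$ is neither $0$ nor $1$, and
\[ W - zI = (1-z)P^{-1}(P-\mu\widetilde{A}), \qquad \text{where } \mu = \frac{1}{1-z} \neq 1. \]
Let $\ell = 1$ if $\F$ is infinite and $\ell = \lceil \log(4N) \rceil$ if $\F$ is finite. It is enough to arrange that
\begin{equation}\label{goal}
d_a(\mu) \leqslant a\ell \qquad \text{for all } \mu \neq 1
\end{equation}
for each $a$. This holds for $a=0$ because $M_0(\mu) = (1-\mu)I_w$.

Suppose that~\eqref{goal} holds for $a-1$. We start with $X_a = I$ and repeatedly replace $X_a$ by $X_a(I+uv^{\mathsf T})$, for suitable $u,v \in \F^w$ with $v^{\mathsf T}u \neq -1$. This keeps $X_a$ invertible and changes each $d_a(\mu)$ by at most one. For $\mu \neq 1$, let $\mathcal{L}_\mu$ and $\mathcal{R}_\mu$ be the projections to block $a$ of the left and right kernels of $M_a(\mu)$. A kernel vector which vanishes on block $a$ restricts to a kernel vector of $M_{a-1}(\mu)$. Hence
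\begin{equation}\label{projections}
\dim \mathcal{L}_\mu,\ \dim \mathcal{R}_\mu \geqslant d_a(\mu) - (a-1)\ell.
\end{equation}
Furthermore, the replacement decreases $d_a(\mu)$ by one provided that
\begin{equation}\label{drop}
X_au \not\perp \mathcal{L}_\mu \qquad \text{and} \qquad v \not\perp \mathcal{R}_\mu.
\end{equation}
Indeed, it then adds to $M_a(\mu)$ the product of a column outside its column space and a row outside its row space.

Assume first that $\F$ is infinite, and let $\Phi = \sum_{\mu \neq 1} \max\{d_a(\mu)-a,0\}$. This is at most $N$ by~\eqref{nullities}. If $\Phi > 0$, pick $\mu_0 \neq 1$ with $d_a(\mu_0) > a$. By~\eqref{projections} there are standard basis vectors $e_i,e_j$ such that $u = \gamma e_i$ and $v = e_j$ satisfy~\eqref{drop} at $\mu_0$ for every $\gamma \neq 0$. Only finitely many $\mu$ have $d_a(\mu)>0$. For all but finitely many $\gamma$, none of these nullities increases, and $I + \gamma e_ie_j^{\mathsf T}$ is an elementary matrix. Every other nullity becomes at most $1 \leqslant a$. So one elementary matrix decreases $\Phi$, and we reach~\eqref{goal} with $\rho(X_a) \leqslant N$.

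Assume now that $\F$ is finite and that $f = \max_{\mu \neq 1} d_a(\mu)$ exceeds $a\ell$. Let $\Lambda$ be the set of $\mu \neq 1$ with $d_a(\mu) \geqslant f-1$. By~\eqref{nullities} we have $|\Lambda| \leqslant N/(f-1)$. By~\eqref{projections}, for each $\mu \in \Lambda$ the vectors $u \in \F^w$ which violate~\eqref{drop} form an $\F$-subspace of codimension at least $\ell$, and so do the vectors $v$ which violate it.

A uniformly random $u$ avoids its $|\Lambda|$ subspaces with probability at least $1 - N2^{-\ell} \geqslant 3/4$. Given such a $u$, choose for each subspace an $\F$-linear form which vanishes on it but not at $u$. A consistent system of $|\Lambda|$ linear equations has a solution with at most $|\Lambda|$ non-zero entries, so we may replace $u$ by such a vector on which these forms take the same values. Next, with probability at least $1/4$ a uniformly random $v$ avoids its subspaces and has $v^{\mathsf T}u \neq -1$. In the same way, keeping also the value of $v^{\mathsf T}u$, we replace $v$ by a vector with at most $|\Lambda|+1$ non-zero entries.

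Now $I+uv^{\mathsf T}$ involves at most $2|\Lambda|+1$ coordinates, so Lemma~\ref{lowrank} gives $\rho(I+uv^{\mathsf T}) = O(N/(f-1))$. The replacement decreases $d_a(\mu)$ for all $\mu \in \Lambda$, and for every other $\mu \neq 1$ the nullity becomes at most $f-1$. So $f$ decreases. Repeating this, we reach~\eqref{goal} with
\[ \rho(X_a) = O\Big( \sum_{f=2}^{N} \frac{N}{f-1} \Big) = O(N\lambda). \qedhere \]
\end{proof}

Next we need sparse vectors whose iterates span almost the whole space. They play the role of the efficient block projections of~\cite{EGGSV}. The use of increasing densities in the finite case follows Wiedemann~\cite{Wie}.

\begin{lemma}\label{krylov}
Let $N = tr$ and $W \in \GL{N}{\F}$. There is an $N \times r$ matrix $B$ with $O(N\lambda)$ non-zero entries such that $(B,WB,\ldots,W^{t-1}B)$ has nullity $O(\kappa(W)t)$.
\end{lemma}

\begin{proof}
Write $\kappa = \kappa(W)$ and suppose first that $\F$ is infinite. The space $\F^N$ is a direct sum of $\kappa$ cyclic subspaces for $W$. From a summand with dimension $d$ and generator $b$, take the vectors $W^{jt}b$ with $0 \leqslant j < \lfloor d/t \rfloor$. This gives at most $r$ vectors in total. With these and some zero vectors as the columns of $B$, the matrix in the statement has rank at least $N - \kappa t$. So one of its minors of at least this size is a non-zero polynomial in the entries of $B$. This polynomial has degree at most $N$. Pick one of its monomials and set all variables not occurring in that monomial to zero. What remains is a non-zero polynomial in at most $N$ variables, and we choose a point at which it does not vanish.

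Suppose now that $|\F| = q$. We choose the columns $b$ of $B$ one at a time, so that all the vectors $W^jb$ with $0 \leqslant j < t$ are linearly independent. Assume that $i$ columns remain to be chosen, where $i \geqslant \max\{2\kappa,8q\}$. The vectors obtained so far span a subspace $S$ of codimension $it$. We need a vector $b$ such that $\varphi(W)b \notin S$ for every non-zero polynomial $\varphi$ over $\F$ of degree less than $t$.

Factorising $\varphi$ over $\overline{\F}$ shows that $\varphi(W)$ has nullity at most $\kappa t$. So the subspace $\{b : \varphi(W)b \in S\}$ has codimension at least $it - \kappa t \geqslant it/2$. On this subspace, at least $it/2$ of the coordinates are determined by the others. Let the entries of $b$ be independent, equal to $1$ with probability $\theta = 4q/i \leqslant 1/2$ and to $0$ otherwise. The probability that $\varphi(W)b \in S$ for some $\varphi$ is at most
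\[ q^t(1-\theta)^{it/2} \leqslant q^t e^{-2qt} \leqslant 1/2. \]
By Markov's inequality, with probability at least $1/4$ the vector $b$ is suitable and has at most $16qN/i$ non-zero entries. Once $i < \max\{2\kappa,8q\}$, we set the remaining columns to zero. The nullity is then $O(\kappa t)$, and summing over $i$ shows that $B$ has $O(N\lambda)$ non-zero entries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{spare}]
Let $r$ be the least power of two with $r^2 \geqslant \sigma\lambda$. We have to show that $c(A) = O(kNr/\lambda)$. If $r > w$ this follows from~\eqref{dense}, so assume that $r \leqslant w$. Then $h = w/r$ and $t = N/r = (k+1)h$ are integers. Take $W$ from Lemma~\ref{iteration}. Our choice of $r$ gives
\begin{equation}\label{parameters}
\lambda(r) \geqslant \lambda/2, \qquad \kappa(W)t = O(k\lambda N/r) = O(r), \qquad \sigma \leqslant t\sigma \leqslant Nr/\lambda.
\end{equation}
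In particular it is enough to show that $c(I-W) = O(kNr/\lambda)$. Write $M \approx M'$ if $\rank(M-M') = O(r)$. For $N \times w$ or $w \times N$ matrices, Lemmas~\ref{lowrank} and~\ref{rules}(a) show that
\begin{equation}\label{approx}
M \approx M' \quad \text{implies} \quad \tau(M) \leqslant \tau(M') + O(Nr/\lambda).
\end{equation}

Apply Lemma~\ref{krylov} to $W$ and to $(W^{-1})^{\mathsf T}$, which has the same value of $\kappa$. We obtain an $N \times r$ matrix $B$ and an $r \times N$ matrix $C$, each with $O(\sigma)$ non-zero entries, such that
\[ K_0 = (B,WB,\ldots,W^{t-1}B) \qquad \text{and} \qquad L_0 = \begin{pmatrix} C \\ CW^{-1} \\ \vdots \\ CW^{-(t-1)} \end{pmatrix} \]
have nullity $O(r)$. Choose invertible matrices $K \approx K_0$ and $L \approx L_0$. The matrices $WK_0$ and $K_0Z_t$ differ only in their last $r$ columns, while $L_0W$ and $Z_tL_0$ differ only in their first $r$ rows. Therefore
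\begin{equation}\label{shift}
K^{-1}WK \approx Z_t \approx LWL^{-1}.
\end{equation}
Putting $Y = K^{-1}L^{-1}$, we get $Z_tY \approx K^{-1}WL^{-1} \approx YZ_t$.

Divide $Y$ and $Z_t$ into $w \times w$ blocks indexed by $0,\ldots,k$. The diagonal blocks of $Z_t$ equal $Z_h$, the blocks immediately below them have rank $r$, and the others vanish. So the $(a,b)$ block of $Z_tY - YZ_t$ differs from $Z_hY_{ab} - Y_{ab}Z_h$ by a matrix of rank at most $2r$. Hence $Z_hY_{ab} \approx Y_{ab}Z_h$. As $hr = w \leqslant \sigma$, Lemma~\ref{displacement} gives
\begin{equation}\label{Yblocks}
\tau(Y_{ab}) = O(hr^2/\lambda + h\sigma).
\end{equation}

For $0 \leqslant a \leqslant k$, let $U_a$ be the $a$-th group of $w$ columns of $K$, and let $V_a$ be the $a$-th group of $w$ rows of $K^{-1}$. Thus $V_aU_a = I_w$, and $V_aU_b = 0$ for $a \neq b$. We claim that
\begin{equation}\label{readwrite}
\tau(U_a) + \tau(V_a) = O(Nr/\lambda).
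\end{equation}

We have $U_a \approx \sum_{i=0}^{h-1} W^{ah+i}B_i$, where $B_i$ is the $N \times w$ matrix with $B$ as its $i$-th group of $r$ columns and zeros elsewhere. By Lemma~\ref{rules}(a),(c) this sum has $\tau = O(t\sigma)$. So the bound for $U_a$ follows from~\eqref{parameters} and~\eqref{approx}.

For $V_a$, let $D$ consist of the first $w$ rows of $L_0$. The same parts of Lemma~\ref{rules}, applied with $W^{-1}$, give $\tau(D) = O(h\sigma)$. Since $K^{-1} = YL \approx YL_0$, we have
\[ V_a \approx \sum_{b=0}^{k} Y_{ab}D\,(W^{-h})^b. \]
As $\nu \geqslant N+2w$, Lemma~\ref{rules}(b) and~\eqref{Yblocks} give $\tau(Y_{ab}D) = O(hr^2/\lambda + h\sigma)$. Also $c(W^{-h}) = O(h\sigma)$. By Lemma~\ref{rules}(c), the sum therefore has $\tau = O(tr^2/\lambda + t\sigma) = O(Nr/\lambda)$. Together with~\eqref{approx} this proves~\eqref{readwrite}.

Let $Z'$ be the direct sum of $k+1$ copies of $Z_h$, and consider the invertible matrix
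\[ G = K(I-Z')K^{-1} = I - \sum_{a=0}^k U_aZ_hV_a = \prod_{a=0}^k (I - U_aZ_hV_a). \]
We apply Lemma~\ref{rules}(d) to each factor, with $g = I_w - Z_h$. Since $c(g) = O(w)$, we obtain from~\eqref{readwrite} that $c(G) = O(kNr/\lambda)$.

Finally, $\rank(Z_t - Z') = kr$, so by~\eqref{shift} the matrices $I-W$ and $G$ differ by a matrix of rank $O(kr)$. Both are invertible, so Lemma~\ref{lowrank} gives $c(G^{-1}(I-W)) = O(kNr/\lambda)$. Hence $c(I-W) = O(kNr/\lambda)$, as required.
\end{proof}

\section{Proof of Theorem~\ref{main}}

We first record what Proposition~\ref{spare} says about sparse matrices. Note that an invertible $n \times n$ matrix has at least $n$ non-zero entries.

\begin{lemma}\label{sparsespare}
If $A \in \GL{n}{\F}$ has at most $m$ non-zero entries and $1 \leqslant p \leqslant n$, then
\[ \rho(A \oplus I_p) = O\bigg( \frac{n^2}{p}\sqrt{m + \frac{n^2}{p}}\, \bigg). \]
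\end{lemma}

\begin{proof}
For $p<4$ this follows from~\eqref{dense}. Otherwise let $w$ be the largest power of two with $4w \leqslant p$, and let $k = \lceil n/w \rceil = O(n/p)$. Then $\nu = n+p$ is at least $kw+3w$. Apply Proposition~\ref{spare} to $A \oplus I_{kw-n}$ with $c = \rho$. By Lemma~\ref{rules}(a) we may take $s = m+w \leqslant 2m$.
\end{proof}

In particular, $O(n\sqrt{m})$ operations suffice if the number of spare rows is proportional to $n$. We now find spare rows inside the matrix, in two different ways. We may assume that $n \geqslant 3$.

For the first bound, put $d = m/n$, so that $1 \leqslant d \leqslant n$. Since $\det A \neq 0$, with at most $n$ interchanges we can make all diagonal entries non-zero. Define the degree of an index $i$ to be the number of non-zero off-diagonal entries lying in row $i$ or column $i$. The degrees sum to at most $2m$, so at least $n/2$ indices have degree at most $4d$. As $2(4d+1) \leqslant 10d$, we can greedily choose $p = \lceil n/(10d) \rceil$ of these indices so that the corresponding principal submatrix is diagonal. Note that $p \leqslant n-p$.

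After relabelling, this submatrix is the leading block $A_{11}$ in
\[ A = \begin{pmatrix} A_{11} & A_{12} \\ A_{21} & A_{22} \end{pmatrix}. \]
Writing $S = A_{22} - A_{21}A_{11}^{-1}A_{12}$, we have
\begin{equation}\label{schur}
A = \begin{pmatrix} A_{11} & 0 \\ 0 & I \end{pmatrix}
\begin{pmatrix} I & 0 \\ A_{21} & I \end{pmatrix}
\begin{pmatrix} I & 0 \\ 0 & S \end{pmatrix}
\begin{pmatrix} I & A_{11}^{-1}A_{12} \\ 0 & I \end{pmatrix}.
\end{equation}
The first, second and fourth factors are triangular with $O(m)$ non-zero entries, so they need $O(m)$ operations. Each chosen index contributes at most $(2d)^2$ non-zero entries to $A_{21}A_{11}^{-1}A_{12}$. So $S$ has at most $m + 4d^2p = O(m)$ non-zero entries. Since $n^2/p \leqslant 10m$, Lemma~\ref{sparsespare} gives $\rho(I_p \oplus S) = O(m^{3/2})$. Therefore $\rho(A) = O(m^{3/2})$.

For the second bound we may assume that $m \geqslant n^{8/7}$, since otherwise $m^{3/2} \leqslant n^{4/3}m^{1/3}$. This time put $p = \lfloor n^{2/3}m^{1/6}/2 \rfloor$. Then $1 \leqslant p \leqslant n/2$ and $n^2/p = O(m)$. Permute the rows so that the leading $(n-p) \times (n-p)$ block $A_{11}$ is invertible, and use~\eqref{schur} with this block. By Lemma~\ref{sparsespare}, the first factor needs $O(n^2\sqrt{m}/p)$ operations. The second needs at most $m$, and the third needs $O(p^2)$ by~\eqref{dense}. The fourth equals
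\[ \begin{pmatrix} A_{11} & 0 \\ 0 & I \end{pmatrix}^{-1}
\begin{pmatrix} I & A_{12} \\ 0 & I \end{pmatrix}
\begin{pmatrix} A_{11} & 0 \\ 0 & I \end{pmatrix}. \]
So in total
\[ \rho(A) = O\big(n^2\sqrt{m}/p + m + p^2\big) = O(n^{4/3}m^{1/3}). \]

It remains to check that for a fixed finite field $\F=\F_q$ the operations can be found in expected polynomial time. The algorithm of~\cite{AHM} behind~\eqref{dense} runs in polynomial time. In Lemma~\ref{iteration} we factorise $\det M_a$ over $\F$ and compute the kernels over the field generated by a root of each irreducible factor. Conjugate roots give the same nullities and the same $\F$-subspaces. The random choices in Lemmas~\ref{iteration} and~\ref{krylov} succeed with probability at least $1/4$, and success can be tested by computing ranks.

Every other step is a greedy choice or linear algebra, except that Lemma~\ref{displacement} needs a bilinear algorithm with $O(h)$ multiplications for polynomials of degree less than $2h$. To find one, cut the polynomials into pieces of $j = \lceil \log(2h) \rceil$ coefficients, regard the pieces as elements of $\F_{q^{2j}}$, and use evaluation and interpolation over that field. This leaves $O(h/j)$ products of polynomials of degree less than $2j$. Doing the same once more brings the degree down to $O(\log\log h)$, and there an optimal bilinear algorithm can be found by exhaustive search in time $h^{o(1)}$. Each of the two rounds loses only a constant factor. This completes the proof of Theorem~\ref{main}. \qed

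\section{Proofs of Corollary~\ref{codes} and Theorem~\ref{blackbox}}

\begin{proof}[Proof of Corollary~\ref{codes}]
Discard redundant generators, and suppose that $p$ remain. An encoding circuit is a Clifford circuit which conjugates the group generated by the Pauli operators $\mathsf{Z}_1,\ldots,\mathsf{Z}_p$ to the stabiliser group. We construct its inverse.

Represent the generators, up to sign, by the rows of a binary $p \times 2n$ matrix $(H \mid H')$, where $H$ is the $\mathsf{X}$ part and $H'$ is the $\mathsf{Z}$ part. Hadamard gates on a suitable set of qubits make the $\mathsf{X}$ part of any $n$ independent commuting Pauli operators invertible~\cite{AG}. Extending our generators to such a set, we may therefore assume that $H$ has rank $p$. After reordering the qubits, its first $p$ columns are independent. Every row and column of $H$ and $H'$ still has at most $\Delta$ non-zero entries.

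Let $G$ be the invertible $n \times n$ matrix obtained by placing $(0,I_{n-p})$ below $H$. It has $O(n)$ non-zero entries. By Theorem~\ref{main}, there is a circuit of $O(n^{3/2})$ CNOT gates which acts on Pauli operators by $(x \mid z) \mapsto (xG^{-1} \mid zG^{\mathsf T})$. It takes the generators to $(I_p,0 \mid H'G^{\mathsf T})$.

The matrix $H'G^{\mathsf T}$ has $O(n)$ non-zero entries. Its first $p$ columns form the matrix $H'H^{\mathsf T}$, which is symmetric because the generators commute. A phase gate clears a diagonal entry of this symmetric part. A controlled-$\mathsf{Z}$ gate clears either a symmetric pair of its off-diagonal entries, or a single entry in the last $n-p$ columns. After $O(n)$ such gates the generators are $\pm \mathsf{X}_1,\ldots,\pm \mathsf{X}_p$, and $O(n)$ one-qubit gates turn them into $\mathsf{Z}_1,\ldots,\mathsf{Z}_p$.
\end{proof}

The lower bound in Theorem~\ref{blackbox} is a linear analogue of Yao's bound~\cite{Yao} for inverting a permutation with the help of advice. As in~\cite{AHM,Chr} we count sequences of operations, but now a single sequence may work for many matrices.

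\begin{proof}[Proof of Theorem~\ref{blackbox}]
For $g \in \GL{\nu}{q}$, let $c(g)$ be the least price of a sequence of permitted operations with product $g$. This is a cost, and it satisfies $c(A) = \rho_{s,\nu}(A)$ and $\tau(A) \leqslant s$. Let $w$ be the least power of two with $w \geqslant n$. Then $\nu \geqslant 4w$ and $\tau(A \oplus I_{w-n}) \leqslant s+n$. Proposition~\ref{spare} with $k=1$ gives $c(A) = O(n\sqrt{s/\log n + n})$. Since $s \geqslant n\log n$, this is the upper bound.

For the lower bound, let $T = \varepsilon n\sqrt{s/\log n}$, where $0<\varepsilon<1$ is a small constant. By a \emph{program} we mean a sequence of instructions of total price at most $T$, in which $A$ appears only as a symbol. A program touches at most $2T$ rows, so after relabelling the spare rows we may assume that it uses only the first $n+2T = O(n^2)$ rows. A row operation is then described by $O(\log n)$ bits, and an instruction $y \leftarrow y \pm Ax$ by $O(n\log n) = O(s)$ bits. So the number of programs is at most
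\begin{equation}\label{programs}
2^{O(T\log n)} = 2^{O(\varepsilon n\sqrt{s\log n})}.
\end{equation}

Fix a program, and say that it is \emph{correct} for $A$ if it reduces $A \oplus I$ to the identity. Let $t \leqslant T/s$ be the number of its instructions which involve $A$. Since $s \log n \leqslant n^2$, we have $t+1 \leqslant 2n/\sqrt{s\log n}$. Put $j = \lfloor \sqrt{s\log n}/4 \rfloor$, so that $j(t+1) \leqslant n/2$.

Choose $A$ uniformly among all $n \times n$ matrices over $\F_q$. For $i = 1,\ldots,j$, run the program on the vector $(e_i,0)$, and multiply the first $n$ coordinates of the result by $A$. If the program is correct for $A$, this last product is $e_i$. Altogether we ask for at most $n/2$ products of $A$ with a vector, and each of these vectors is determined by the earlier answers. If a vector lies in the span of the earlier ones, then its answer lies in the span of the earlier answers. Otherwise its answer is uniformly distributed and independent of them.

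Hence the probability that the program is correct is at most the probability that the column space of a uniformly random $n \times \lfloor n/2 \rfloor$ matrix $M$ contains $e_1,\ldots,e_j$. This event requires $MR = (e_1,\ldots,e_j)$ for some $\lfloor n/2 \rfloor \times j$ matrix $R$ of rank $j$. There are at most $q^{jn/2}$ choices of $R$, and for each of them the equation holds with probability $q^{-jn}$.

At least a quarter of all $n \times n$ matrices over $\F_q$ are invertible. So each program is correct for a proportion of $\GL{n}{q}$ which is at most
\[ 4q^{-jn/2} = 2^{-\Omega(n\sqrt{s\log n})}. \]
The constant implied here does not depend on $\varepsilon$. Comparing with~\eqref{programs}, we see that for small enough $\varepsilon$ only an $o(1)$ proportion of the matrices in $\GL{n}{q}$ satisfy $\rho_{s,\nu}(A) \leqslant T$.
\end{proof}

\end{document}
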